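# Two Sharp Thresholds in Quantum Clustering: Counting the Potential Minima of a Block

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering takes as cluster centers the minima of a potential built from Gaussians of width σ. Maignan and Scott's main theorem states that planar data in a square of side σ give only one minimum. We determine all the regions with this property, in every dimension and for arbitrary positive weights: they are the sets of diameter at most $\sqrt2\,\sigma$. We then establish a second threshold. For data in a closed ball of radius σ, the number of critical points is bounded by an absolute constant, independent of the number of particles, the weights and the dimension. This constant is obtained by compactness and is not explicit. In contrast, every convex region of diameter greater than $2\sigma$ that is not contained in a line carries datasets with arbitrarily many minima. For squares, the two thresholds are the sides σ and $\sqrt2\,\sigma$.

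## KEYWORDS

Quantum clustering, potential energy function, critical points, block method, Morse theory

## 1. INTRODUCTION

An attractive feature of the quantum clustering method of Horn and Gottlieb [1] is that the number of clusters is an output. One places a Gaussian on each data point, regards the sum as the ground state of a Schrödinger operator, and looks for the minima of the corresponding potential. A numerical search for these minima is much more informative when one knows how many there can be.

The closest earlier work is that of Maignan and Scott [2]. They solve the case of two particles in the plane, where a second minimum appears beyond the distance $\sqrt2\,\sigma$ [2, Theorem 7]. Their main theorem gives a single minimum for any number of particles in a square of side σ [2, Theorem 8]. It underlies their block method, which replaces the content of each square by one weighted particle. We know of no later improvement of this theorem, and our proofs do not use it.

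More is known about the modes of the Gaussian mixture itself, which generally differ from the minima of the potential [3]. For unit variance and centers in $[-A,A]$, the largest number of modes has order $A^2$ [4] [5]. Recent papers extending an argument of Wang show that every finite Gaussian mixture has finitely many critical points [6] [7]. In several variables, a bound on the size of a holomorphic function does not by itself bound the number of its critical points; see the discussion in [8]. The uniform bound below therefore needs information specific to the potential.

### 1.1 Statement of the Problem

Let $X_1,\dots,X_N\in\mathbb R^d$ be particles with weights $p_i>0$. Their potential is

$$V(x)=\frac1{2\sigma^2}\,\frac{\sum_i p_i|x-X_i|^2e^{-|x-X_i|^2/2\sigma^2}}{\sum_i p_ie^{-|x-X_i|^2/2\sigma^2}}.\tag{1}$$

The setting of [2, Theorem 8] is $d=2$ and $p_i=1$. For a nonempty set $K\subset\mathbb R^d$, called a block, let $\mathcal M(K)$ be the supremum of the number of local minima of $V$ on $\mathbb R^d$, over all finite weighted datasets in $K$. We prove the following:

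- $\mathcal M(K)=1$ if and only if $\operatorname{diam}K\le\sqrt2\,\sigma$ (Theorem 1).
- There is an absolute constant $M_0$ such that $\mathcal M(K)\le M_0$ whenever $K$ lies in a closed ball of radius σ (Theorem 2).
- $\mathcal M(K)=\infty$ if $K$ is convex, is not contained in a line, and has diameter greater than $2\sigma$ (Theorem 3).

Both upper bounds count all critical points. Since a square of side σ has diameter $\sqrt2\,\sigma$, the first result contains the theorem of [2].

Section 2 expresses the derivatives of $V$ through covariances, and Section 3 recalls the case of two particles. Section 4 proves the three theorems and gives a convergent iteration for the minimum of a small block. Section 5 concludes.

## 2. PROBLEM REDUCTION AND FIRST PROPERTIES

### 2.1 Reduction to covariances

By scaling, we take $\sigma=1$ in all computations. Let $\mathbb P_x$ be the law of a random particle $X$ that equals $X_i$ with probability proportional to $p_ie^{-|x-X_i|^2/2}$. Expectations refer to this law, and the index $x$ is omitted when it is clear. Put

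$$m=\mathbb EX,\qquad Y=X-m,\qquad C=\mathbb E[YY^{T}],\qquad f=|X-x|^2 .$$

Then $V=\frac12\mathbb Ef$, and $V$ tends to infinity at infinity. For a fixed function $\varphi$ of $X$, we have $\nabla\mathbb E\varphi=\operatorname{Cov}(X,\varphi)$. Hence, if $H$ is the Hessian of $V$ and $u$ is a unit vector,

$$\nabla V=x-m+\tfrac12\operatorname{Cov}(X,f),\tag{2}$$

$$H(u,u)=1-2\operatorname{Var}(u\cdot X)+\tfrac12\operatorname{Cov}\big((u\cdot Y)^2,f\big).\tag{3}$$

The expression of $V$ as an expectation and an equivalent form of (2) appear in Horn [3].

### 2.2 Location of the critical points

The next proof freezes the probabilities so that the critical point equation becomes linear. This is the idea behind the ridgeline of Ray and Lindsay [9].

**Lemma 1.** *Let $\sigma=1$, and let the particles have diameter at most $\sqrt2$ and convex hull $B$. The map $x\mapsto x-\nabla V(x)$ sends $B$ into $B$. Every critical point lies in $B$ and satisfies $f\le2$ and $\mathbb Ef\le1$.*

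*Proof.* Each projection $u\cdot X$ lies in an interval of length $\sqrt2$, so $C\preceq\frac12I$. Fix $x$ and its law $\mathbb P_x$, and define

$$\Phi(z)=z-m+\tfrac12\operatorname{Cov}(X,|X-z|^2).$$

This map is affine with linear part $I-C$, and $\Phi(x)=\nabla V(x)$. For $z\in B$,

$$z-\Phi(z)=\mathbb E\Big[X\Big(1-\tfrac12|X-z|^2+\tfrac12\mathbb E|X-z|^2\Big)\Big]\in B,$$

because the factor multiplying $X$ is nonnegative and has mean one. Taking $z=x$ proves the first claim.

For general $x$, let $z$ be the nearest point of $B$. The last inclusion gives $(x-z)\cdot\Phi(z)\ge0$, so $(x-z)\cdot\nabla V(x)\ge\frac12|x-z|^2$. Thus a critical point belongs to $B$, and $f\le2$ there.

Let $S=\mathbb E|Y|^2$. Averaging $|X-X'|^2\le2$ over an independent copy $X'$ gives $|Y|^2\le2-S$. Therefore $\operatorname{Var}|Y|^2\le2S(1-S)$. At a critical point, $(I-C)(x-m)=-\frac12\operatorname{Cov}(X,|Y|^2)$. By Cauchy–Schwarz,

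$$|x-m|^2\le|\operatorname{Cov}(X,|Y|^2)|^2\le\tfrac12\operatorname{Var}|Y|^2\le S(1-S).$$

Hence $\mathbb Ef=S+|x-m|^2\le2S-S^2\le1$. □

## 3. THE CASE OF TWO EQUAL PARTICLES

We recall the part of [2, Theorem 7] that we need. For equal weights at $\pm au$, with $a>0$ and $\xi=u\cdot x$,

$$V(x)=\tfrac12|x|^2+\tfrac12a^2-a\xi\tanh(a\xi).$$

The critical points lie on the line $\mathbb Ru$, where the derivative is $\xi-a\tanh(a\xi)-a^2\xi/\cosh^2(a\xi)$.

- If $2a\le\sqrt2$, this derivative has the sign of $\xi$, so $0$ is the only critical point.
- If $2a>\sqrt2$, the second derivative at $0$ is $1-2a^2<0$. By symmetry, $V$ has at least two global minima.

## 4. THE BLOCK THRESHOLDS

We treat in turn the blocks with one minimum, with boundedly many minima and with arbitrarily many minima. We then return to the block algorithm.

### 4.1 The exact σ estimate for a single minimum

**Theorem 1.** *In any dimension and for any positive weights, if $|X_i-X_j|\le\sqrt2\,\sigma$ for all $i,j$, then $V$ has exactly one critical point. It is the global minimum and lies in the convex hull of the particles. Moreover, $\mathcal M(K)=1$ if and only if $\operatorname{diam}K\le\sqrt2\,\sigma$.*

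*Proof.* Section 3 proves that the diameter condition on $K$ is necessary. It also settles the case where the particles occupy two positions with equal total weights. We exclude that case and show that $H$ is positive definite at every critical point $x$.

Fix a unit vector $u$ and let $v=\operatorname{Var}(u\cdot X)\le\frac12$. Since $f\ge0$, formula (3) and Lemma 1 give

$$H(u,u)\ge1-2v-\tfrac12v\,\mathbb Ef\ge1-\tfrac52v .$$

We may therefore assume $v\ge\frac25$. Choose the origin so that $s=u\cdot X$ satisfies $s^2\le\frac12$, and put

$$Q=\tfrac12-s^2\ge0,\qquad \xi=u\cdot x,\qquad\tau=\mathbb Es,\qquad w=f-(s-\xi)^2 .$$

Here $w$ is the squared norm of the component of $X-x$ orthogonal to $u$. By Lemma 1, $0\le w\le2$ and $\bar w:=\mathbb Ew\le1-v\le\frac35$.

*An identity for the Hessian.* Up to a constant, $f$ equals $w-Q-2\xi s$. The critical point equation gives $\operatorname{Cov}(s,f)=2(\tau-\xi)$, that is,

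$$\tau=(1-v)\xi+\tfrac12\operatorname{Cov}(s,w-Q).\tag{4}$$

We also have $1-2v=2\mathbb EQ+2\tau^2$, and $(s-\tau)^2$ equals $-Q-2\tau s$ up to a constant. So (3) becomes $H(u,u)=2\mathbb EQ+2\tau\xi-\frac12\operatorname{Cov}(Q,f)$. Substituting (4), we obtain

$$H(u,u)=2(1-v)\xi^2+\xi\operatorname{Cov}(s,w)+2\mathbb EQ+\tfrac12\operatorname{Var}Q-\tfrac12\operatorname{Cov}(Q,w).\tag{5}$$

*Use of the diameter.* Let primes denote an independent copy, and put $D=s-s'$. We have $2-D^2=2(Q+Q')+(s+s')^2$ and $D^2(s+s')^2=(Q-Q')^2$. Thus

$$D^2(2-D^2)\le(Q+Q')(2D^2+Q+Q')\le4(Q+Q').$$

The diameter condition gives $|\sqrt w-\sqrt{w'}|\le\sqrt{2-D^2}$. Since $\operatorname{Cov}(s,w)=\frac12\mathbb E[D(w-w')]$, Cauchy–Schwarz yields

$$\operatorname{Cov}(s,w)^2\le\tfrac14\,\mathbb E[D^2(2-D^2)]\;\mathbb E(\sqrt w+\sqrt{w'})^2\le8\bar w\,\mathbb EQ .$$

As $2(1-v)\ge1$, the first two terms of (5) sum to at least $-2\bar w\,\mathbb EQ$. Also $\operatorname{Cov}(Q,w)\le(2-\bar w)\mathbb EQ$. Consequently,

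$$H(u,u)\ge\big(1-\tfrac32\bar w\big)\mathbb EQ\ge\tfrac1{10}\mathbb EQ .$$

Suppose $\mathbb EQ=0$. Then $s=\pm1/\sqrt2$, and both values occur. The diameter condition forces all particles to have the same component orthogonal to $u$. So there are exactly two positions and $w$ is constant. Equations (4) and (5) read $\tau=(1-v)\xi$ and $H(u,u)=2(1-v)\xi^2$. If $\xi=0$, the two positions are equally probable and equidistant from $x$, which is the excluded case. Thus $H(u,u)>0$.

*Uniqueness.* The critical points are nondegenerate minima in a compact set, so there are finitely many. Every trajectory of $\dot x=-\nabla V(x)$ converges to one of them. Their basins are disjoint open sets covering $\mathbb R^d$. By connectedness there is only one. □

### 4.2 A uniform bound in a ball of radius σ

**Theorem 2.** *There is an absolute constant $M_0$ such that, for all $d$, all $N$ and all positive weights, $V$ has at most $M_0$ critical points in $\mathbb R^d$ whenever the particles lie in a closed ball of radius σ.*

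We give four lemmas and then the proof. The idea is to pass to a limit of potentials with more and more critical points. The main danger is a closed curve of critical points in the limit, and a Hessian inequality will exclude it.

We need a class of potentials that contains these limits. Let $\mathcal H$ be $\mathbb R^k$ or $\ell^2$. Call a probability law $\nu$ of a pair $(X,g)\in\mathcal H\times[0,1]$ *admissible* if $|X|^2+g\le1$ almost surely. Let $\mathbb P_x$ be the probability law proportional to $e^{x\cdot X}\nu$, and define the *admissible potential*

$$V(x)=\tfrac12|x|^2-\mathbb E_x\omega,\qquad \omega=x\cdot X+\tfrac12g .$$

For particles in the unit ball, this is (1) up to an additive constant: give the pair $(X_i,1-|X_i|^2)$ a mass proportional to $p_ie^{-|X_i|^2/2}$. With $m,Y,C$ as before,

$$\nabla V=x-m-\operatorname{Cov}(X,\omega),\qquad H(u,u)=1-2\operatorname{Var}(u\cdot X)-\operatorname{Cov}\big((u\cdot Y)^2,\omega\big).\tag{6}$$

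The operator $H-I$ is the expectation of a bounded multiple of $Y\otimes Y$, so it is compact.

At a critical point, write $x=Tu$ with $T\ge0$ and $|u|=1$, and set

$$t=u\cdot X,\qquad\tau=\mathbb Et,\qquad\varepsilon=\mathbb E(1-t^2),\qquad\delta=1-\operatorname{Var}t=\varepsilon+\tau^2 .$$

The component along $u$ of the equation $\nabla V=0$ is

$$T\delta=\tau+\tfrac12\operatorname{Cov}(t,g).\tag{7}$$

**Lemma 2.** *At a critical point $x$ of an admissible potential, the trace of $H$ on any two-dimensional subspace $\Pi$ is nonnegative. It can vanish only if $X$ lies almost surely on the unit circle of $\Pi$.*

*If $\dim\ker H\ge2$, then $x=0$, $g=0$, $\ker H$ is a plane, and $X$ lies on its unit circle with mean $0$ and covariance $\frac12I$ in that plane.*

*Proof.* Let the subscripts $\Pi$ and $\perp$ denote the projections on $\Pi$ and its orthogonal complement. Put

$$Q=1-|X_\Pi|^2,\qquad \eta=1-|X|^2-g,\qquad q=Q-g=|X_\perp|^2+\eta .$$

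Then $\eta\ge0$ and $0\le q\le Q\le1$. Insert $|Y_\Pi|^2=1-Q-2m_\Pi\cdot X+|m_\Pi|^2$ and $\operatorname{Cov}(X,\omega)=x-m$ in (6). This gives

$$\operatorname{tr}_\Pi H=2\mathbb EQ+\operatorname{Cov}(Q,\omega)+2m_\Pi\cdot x .$$

Since $m_\Pi\cdot x=T\tau-T\,m_\perp\cdot u$, equation (7) turns this into

$$\operatorname{tr}_\Pi H=2T^2\delta+TJ+2\mathbb EQ+\tfrac12\operatorname{Cov}(Q,g),\tag{8}$$

where

$$J=\operatorname{Cov}(q,t)-2m_\perp\cdot u=\mathbb E\big[X_\perp\cdot(tX-u)+t\eta\big]-\tau\,\mathbb Eq-m_\perp\cdot u_\perp .$$

We have $|tX-u|^2+t^2\eta\le1-t^2$. By Cauchy–Schwarz, the first two terms of the last expression have total absolute value at most

$$(\sqrt\varepsilon+|\tau|)\sqrt{\mathbb Eq}\le\sqrt{2\delta\,\mathbb Eq}.$$

For the third term, $|m|^2\le\tau^2+\varepsilon=\delta$ gives $|m_\perp|\le\min(\sqrt\delta,\sqrt{\mathbb Eq})$. Averaging $|u_\perp|\le|u-tX|+|X_\perp|$ gives $|u_\perp|\le\sqrt\delta+\sqrt{\mathbb Eq}$. So $|m_\perp\cdot u_\perp|\le2\sqrt{\delta\,\mathbb Eq}$.

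Finally, $\operatorname{Cov}(Q,g)\ge-\mathbb EQ$. Hence (8) implies

$$\operatorname{tr}_\Pi H\ge2T^2\delta-(2+\sqrt2)\,T\sqrt{\delta\,\mathbb EQ}+\tfrac32\mathbb EQ .$$

As $(2+\sqrt2)^2<12$, the right side is a positive definite form in $T\sqrt\delta$ and $\sqrt{\mathbb EQ}$. This proves the first two claims.

If $\Pi\subset\ker H$, then $Q=g=0$ and $T^2\delta=0$. If $\delta=0$, then $X=\pm u$ with equal probabilities, and $H=I-2u\otimes u$ would be invertible. So $x=0$, and (6) gives $m=0$ and $H=I-2C$. The last claim follows. □

**Lemma 3.** *Consider an admissible potential on $\mathbb R^k$ with $|X|\le\theta<1$ and with a compact critical set. For every $c$, the first homology group of $\{V<c\}$ is zero.*

*Proof.* By Lemma 2, near the critical set the Hessian has positive trace on every plane. Add a small generic linear function, cut off outside a large ball. This produces a Morse function $G$, arbitrarily close to $V$ in the $C^2$ norm, whose finitely many critical points all have index at most one.

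Given a 1-cycle in $\{V<c\}$, choose $G$ and a regular value $c'$ so that $A=\{G\le c'\}$ contains the cycle and lies in $\{V<c\}$. Crossing a nondegenerate critical point of index $j$ attaches a $j$-cell to the sublevel set, up to homotopy [10, §3]. Hence $H_2(\mathbb R^k,A)=0$. The exact sequence $H_2(\mathbb R^k,A)\to H_1(A)\to H_1(\mathbb R^k)$ gives $H_1(A)=0$, so the cycle is a boundary. □

The next lemma controls distant critical points. It shows in particular that the compactness assumption of Lemma 3 always holds.

**Lemma 4.** *There is an absolute constant $R$ such that every admissible potential has at most two critical points with $|x|>R$.*

*Proof.* All implied constants are absolute, and $R$ is taken large. Let $x=Tu$ be critical with $T>R$, and put $Z=X-tu$. Since $|Z|^2+g\le1-t^2$, equation (7) gives $T\delta\le\sqrt\delta+\delta\le2\sqrt\delta$. Thus

$$\mathbb E|Z|^2\le\mathbb E(1-t^2)\le4/T^2,\qquad|\tau|\le2/T.\tag{9}$$

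The orthogonal component of $\nabla V=0$ reads $\mathbb EZ+T\operatorname{Cov}(Z,t)+\frac12\operatorname{Cov}(Z,g)=0$. Therefore

$$\mathbb EZ=O(T^{-1}),\qquad \mathbb E[tZ]=O(T^{-2}).\tag{10}$$

*Distant critical points are at bounded distance from each other.* The squared distance from $X$ to $\{u,-u\}$ is at most $2(1-t^2)$. By (9), each sign of $t$ has probability $\frac12+O(1/T)$. Markov's inequality then shows that each event $A_\pm=\{|X\mp u|\le10/T\}$ has $\mathbb P_x$-probability at least $0.4$.

Let $x'=T'u'$ be another critical point, with $T\ge T'>R$, and put $h=x-x'$. Write $d\mathbb P_x/d\mathbb P_{x'}=e^{h\cdot X-c}$. The supremum of this density on each of $A_+$ and $A_-$ is at least $0.4>e^{-1}$. Using also the same fact with $x$ and $x'$ exchanged, we get

$$|h\cdot u|+c\le1+10|h|/T,\qquad -c\le1+10|h|/T'.\tag{11}$$

Since $T'\le T$, we have $|h|^2\le2T\,h\cdot u\le4T+40|h|T/T'$. Hence $|h|\le2\sqrt T+40T/T'\le T/2$. It follows that $T'\ge T/2$ and $|h|\le2\sqrt T+80$.

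For large $R$, (11) now gives $|h\cdot u|\le3$, and $h\cdot X-c\le5$ on $A_+$. So $\mathbb P_{x'}(A_+)\ge0.4e^{-5}$. By (9) at $x'$, some value of $X$ in $A_+$ is within $O(1/T)$ of the line $\mathbb Ru'$. The sine of the angle between $u$ and $u'$ is therefore $O(1/T)$. The component of $h$ orthogonal to $u$ has norm $T'$ times this sine. Thus $|h|\le L$ for an absolute constant $L$, which remains valid when $R$ is increased.

*Local count.* Fix any critical point $x=Tu$ with $T>R$. Write $h=su+y$ with $y\perp u$. We allow either real $h$ with $|h|\le L$, or complex $s,y$ with $|s|,|y|\le1$, extending the scalar product bilinearly. In both cases $|\cosh s|\ge\cos1$ and

$$e^{h\cdot X}=\cosh s+t\sinh s+O\big(\sqrt{1-t^2}\big).$$

From (9) and (10) we obtain $\mathbb E_xe^{h\cdot X}=\cosh s+O(T^{-1})$ and

$$\mathbb E_{x+h}t=\tanh s+O(T^{-1}),\qquad \mathbb E_{x+h}t^2=1+O(T^{-2}),$$

$$\mathbb E_{x+h}Z=\mathbb E_xZ+O(T^{-2}),\qquad\mathbb E_{x+h}[tZ]=\tanh s\;\mathbb E_xZ+O(T^{-2}).$$

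In particular, $\operatorname{Cov}_{x+h}(Z,t)=O(T^{-2})$. Formula (6) gives

$$T^{-1}\partial_sV(x+h)=\tanh^2s+O(T^{-1}),\qquad\nabla_yV(x+h)=y+O(T^{-1}).$$

For large $R$, every real critical point with $|h|\le L$ thus has $|s|,|y|<\frac12$. By Cauchy's estimates, $y\mapsto y-\nabla_yV$ is a contraction of the complex ball $|y|\le\frac12$. Its fixed point $y(s)$ is holomorphic in $s$. By Rouché's theorem, $\partial_sV$ evaluated at $x+su+y(s)$ has two zeros in $|s|<\frac12$, counted with multiplicity. □

We regard $\mathbb R^k$ as the span of the first $k$ coordinates of $\ell^2$, with projection $\pi_k$. Extending a potential from $\mathbb R^k$ to $\ell^2$ adds $\frac12|x-\pi_kx|^2$ and leaves its critical set unchanged.

**Lemma 5.** *Let $V_n$ be admissible potentials on $\mathbb R^{d_n}$. After orthogonal changes of coordinates and passage to a subsequence, they converge to an admissible potential $V$ on $\ell^2$. All these functions are holomorphic on $\{|\operatorname{Im}x|<1\}$, and the convergence is uniform on its bounded subsets. One compact set $\mathcal K$ contains all real critical points of $V$ and of the $V_n$ with $|x|\le R$.*

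*Proof.* Diagonalize the second moment matrix of $X$ under $\nu_n$, with decreasing eigenvalues. Its trace is at most one, so

$$\int|z\cdot X|^2\,d\nu_n\le|z|^2/k\qquad\text{whenever }\pi_kz=0.\tag{12}$$

The set $\{(X,g):g\ge0,\ |X|^2+g\le1\}$ is compact and metrizable when $X$ carries the weak topology. A subsequence of $\nu_n$ therefore converges to an admissible law $\nu$, which also satisfies (12).

Consider the integrals $\int e^{x\cdot X}d\nu_n$ and $\int\omega e^{x\cdot X}d\nu_n$. They converge pointwise, and by equicontinuity they converge uniformly on bounded subsets of each $\mathbb C^k$. For bounded $x$, replacing $x$ by $\pi_kx$ changes them and their limits by $O(k^{-1/2})$, by (12). So they converge uniformly on all bounded sets. When $|\operatorname{Im}x|<1$, the first integral has real part at least $e^{-|x|}\cos1$. This proves the convergence of $V_n$.

By (6), a critical point of $V_n$ with $|x|\le R$ has the form $x=\int X\varphi\,d\nu_n$, with $|\varphi|$ bounded in terms of $R$ only. Then (12) gives $|x-\pi_kx|=O(k^{-1/2})$ uniformly. The same holds for $V$. A bounded set with this property is relatively compact. □

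We will use the following form of Rouché's theorem [11, §5]. Suppose holomorphic maps $F_n$ from an open subset of $\mathbb C^k$ to $\mathbb C^k$ converge locally uniformly to $F$, and $b$ is an isolated zero of $F$. Then, for large $n$, the number of zeros of $F_n$ in a fixed small ball around $b$ is at most the (finite) multiplicity of $b$.

*Proof of Theorem 2.* Suppose there are potentials $V_n$, with particles in the unit ball, having at least $n$ critical points. Apply Lemma 5. By Lemma 4 and the compactness of $\mathcal K$, a contradiction follows from this claim: *each $a\in\mathcal K$ has a neighborhood in which the number of critical points of $V_n$ is bounded for large $n$.* The claim is clear if $\nabla V(a)\ne0$.

**Step 1: reduction to at most two variables.** Let $a$ be any critical point of $V$ and put $\mathcal N=\ker H(a)$. We use the Lyapunov–Schmidt reduction. The operator $H(a)$ is invertible on $\mathcal N^\perp$. By the implicit function theorem, the $\mathcal N^\perp$-component of $\nabla V_n(a+y+z)=0$ has a unique small solution $z=z_n(y)\in\mathcal N^\perp$. This holds for large $n$ and for $y$ in a fixed complex neighborhood of $0$ in $\mathcal N$. The maps $z_n$ are holomorphic, are real at real points, and converge to the corresponding map for $V$.

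The critical points of $V_n$ near $a$ correspond bijectively to those of

$$W_n(y)=V_n(a+y+z_n(y)),$$

and $W_n$ converges uniformly to the reduced function $W$ of $V$. If $\mathcal N=0$, then $a$ is isolated and the claim holds. By Rouché's theorem, the same is true if $\dim\mathcal N=1$ and $W$ is not constant. By Lemma 2, two cases remain.

**Step 2: the case $\dim\mathcal N=2$.** By Lemma 2, $a=0$, $g=0$, and $X=(\cos\Theta,\sin\Theta)\in\mathcal N$. The coefficients $c_j=\int e^{-ij\Theta}d\nu$ satisfy $c_1=c_2=0$. Here $W$ is the restriction of $V$ to $\mathcal N$, namely $\frac12|y|^2-y\cdot\nabla\log\int e^{y\cdot X}d\nu$. With $\zeta=y_1+iy_2$, the cumulant expansion gives

$$W(y)=-\tfrac18\operatorname{Re}(c_3\zeta^3)+\tfrac1{16}|y|^4-\tfrac1{48}\operatorname{Re}(c_4\zeta^4)+O(|y|^5).$$

If $(c_3,c_4)\ne(0,0)$, the lowest homogeneous part has no repeated complex linear factor. This is clear for the cubic. For the quartic, it holds because $c_4\lambda^2-6\lambda+\bar c_4$ has distinct nonzero roots when $0<|c_4|\le1$. So $0$ is an isolated complex zero of $\nabla W$, and Rouché's theorem applies.

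Suppose now that $W=\frac1{16}|y|^4+O(|y|^5)$. The origin is still an isolated real critical point, but it need not be isolated in $\mathbb C^2$. Since $\nabla\Delta W=2y+O(|y|^2)$, there are real points $y_n\to0$ with $\nabla\Delta W_n(y_n)=0$. Let $A_{j,n}$ be the homogeneous part of degree $j$ of $W_n$ at $y_n$. Then $A_{3,n}$ is harmonic, $A_{4,n}\to\frac1{16}|y|^4$, and

$$\rho_n:=\max_{1\le j\le3}\|A_{j,n}\|^{1/(4-j)}\to0 .$$

On a fixed small real disc,

$$|\nabla W_n(y_n+y)|\ge\tfrac18|y|^3-O\big(\rho_n^3+\rho_n^2|y|+\rho_n|y|^2\big).$$

So the critical points in this disc satisfy $|y|=O(\rho_n)$.

Assume that their number tends to infinity along a subsequence. Then $\rho_n>0$ there. Along a further subsequence, $\rho_n^{-4}\big(W_n(y_n+\rho_ny)-W_n(y_n)\big)$ converges locally uniformly on $\mathbb C^2$ to a real polynomial

$$P=\tfrac1{16}(y\cdot y)^2+A_3+A_2+A_1 ,$$

where $A_3$ is harmonic and the $A_j$ are not all zero. If all real critical points of $P$ were isolated in $\mathbb C^2$, Rouché's theorem would bound the count. So some real critical point $b$ lies on an irreducible complex curve $\{\phi=0\}$ of critical points, and $\phi^2$ divides $P-P(b)$.

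Either $\phi$ is quadratic, or it is linear with leading part proportional to $y_1\pm iy_2$. In the second case its conjugate is another repeated factor. In both cases

$$16\,(P-P(b))=(y\cdot y+\ell(y)-\beta)^2$$

for a linear form $\ell$ and a constant $\beta$. Since $\Delta\big((y\cdot y)\ell\big)=8\ell$ and $A_3$ is harmonic, $\ell=0$. Then $\beta=|b|^2$, and $\beta>0$ because the $A_j$ are not all zero.

Thus $P$ has a nondegenerate local maximum at $0$. It persists, so for large $n$ in the subsequence $W_n$ has a critical point with negative definite Hessian. At the corresponding critical point of $V_n$, the Hessian is negative definite on the tangent plane to the graph of $z_n$. This contradicts Lemma 2, and the claim holds in this case too.

**Step 3: the case $\dim\mathcal N=1$ with $W$ constant does not occur.** Near such a point, the critical set of $V$ is an embedded analytic arc. By Steps 1 and 2, all other critical points are isolated. The critical set is compact by Lemmas 4 and 5. Its non-isolated points therefore form a compact one-dimensional manifold without boundary. Suppose this manifold is nonempty. Let $\Gamma$ be one of its circles, and let $c$ be the value of $V$ on $\Gamma$.

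For $b\in\Gamma$, the kernel of $H(b)$ is the tangent line. Lemma 2, applied to the planes containing this line, shows that $H(b)$ is nonnegative on the normal space. It is also invertible there. By compactness of $\Gamma$, it is uniformly positive on the normal spaces. Taylor's formula at a nearest point of $\Gamma$ gives, for each small $\rho>0$, a number $\kappa>0$ such that

$$V\ge c+3\kappa\quad\text{on the boundary of }U=\{x:\operatorname{dist}(x,\Gamma)<\rho\}.$$

We take $\rho$ small enough that $U$ retracts onto $\Gamma$. This is possible by Tietze's theorem: extend a homeomorphism from $\Gamma$ to the unit circle to a map into $\mathbb R^2$, and normalize it near $\Gamma$.

Let $\widetilde V$ be the admissible potential of the pair $(\theta\pi_kX,g)$, with $0<\theta<1$. For $k$ large and $\theta$ close to $1$, the integral $\int|X-\theta\pi_kX|\,d\nu$ is small, so $|\widetilde V-V|<\kappa$ on $\overline U$. The set $\Omega=\{\widetilde V<c+2\kappa\}$ contains $\Gamma$ and misses $\partial U$. Hence $\Omega\cap U$ is open and closed in $\Omega$ and retracts onto $\Gamma$. It follows that $H_1(\Omega)\neq0$.

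However, $\Omega$ deformation retracts onto $\Omega\cap\mathbb R^k$, whose first homology vanishes by Lemma 3. This contradiction completes the proof of the claim and of the theorem. □

### 4.3 Blocks with arbitrarily many minima

**Theorem 3.** *Let $K$ be convex, not contained in a line, and of diameter greater than $2\sigma$. For every $n$, there are $n+1$ weighted particles in $K$ whose potential has at least $n$ local minima. With more particles, they can be taken distinct and of weight one.*

*Proof.* The relative interior of $K$ contains two points at a distance $2a>2$. Take the first as the origin. Rotating the second slightly gives distinct unit vectors $u_1,\dots,u_n$ with $2au_j\in K$. Put weight $1$ at the origin and weight $e^{2a^2-2aT}$ at each $2au_j$, where $T$ is large. Then

$$\frac{\mathbb P_x(X=2au_i)}{\mathbb P_x(X=0)}=e^{2a(u_i\cdot x-T)},\qquad V(x)=\tfrac12|x|^2+\sum_i2a(a-u_i\cdot x)\,\mathbb P_x(X=2au_i).$$

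Since $a>1$, the function $\psi(s)=s-a\tanh(as)$ has a unique minimum on $[0,\infty)$, at the point $s_0>0$ where $\cosh(as_0)=a$. Consider the cylinders

$$G_j=\{(T+s)u_j+y:\ 0\le s\le2s_0,\ y\perp u_j,\ |y|\le1\}.$$

They are disjoint for large $T$. On $G_j$, the particles $2au_i$ with $i\ne j$ have probabilities exponentially small in $T$. So, uniformly on $G_j$,

$$V=\tfrac12T^2-aT+T\psi(s)+b(s)+\tfrac12|y|^2+o(1),$$

where $b(s)=\frac12s^2+a(a-s)(1+\tanh as)$ does not depend on $T$.

For large $T$, the values on the two ends of $G_j$ exceed the value at $s=s_0$, $y=0$. At a point with $|y|=1$, replacing $y$ by $0$ lowers $V$. Hence the minimum over $G_j$ is strictly smaller than the minimum over its boundary, and each $G_j$ contains a local minimum of $V$.

For the last assertion, choose $T$ so that $e^{2aT-2a^2}$ is an integer and multiply all weights by it. Split the particle at the origin into distinct nearby particles of $K$ of weight one. The strict inequalities persist. □

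A centrally symmetric set of diameter $D$ lies in a closed ball of radius $D/2$. The three theorems therefore give the following classification, which covers squares, cubes, balls and regular hexagons.

**Corollary 1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a centrally symmetric convex body of diameter $D$. Then $\mathcal M(K)$ is as in Table 1.*

| Diameter | Side $s$, if $K$ is a square | $\mathcal M(K)$ |
|---|---|---|
| $D\le\sqrt2\,\sigma$ | $s\le\sigma$ | $1$ |
| $\sqrt2\,\sigma<D\le2\sigma$ | $\sigma<s\le\sqrt2\,\sigma$ | between $2$ and $M_0$ |
| $D>2\sigma$ | $s>\sqrt2\,\sigma$ | $\infty$ |

Table 1: The three regimes for a centrally symmetric convex block.

Remark: The ball in Theorem 2 cannot be replaced by an arbitrary set of diameter at most $2\sigma$. Take $\sigma=1$ and equal weights on the vertices of a regular $N$-gon of circumradius $r>1$ in the plane, with $N\ge3$. By (3), the Hessian at the center is $(1-r^2)I$, so the center is not a minimum. By rotation, there are at least $N$ global minima. For odd $N$ and $r$ close to $1$, the diameter $2r\cos(\pi/2N)$ is less than $2$.

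### 4.4 Algorithm

The block method of [2] computes the minimum of each block. The following iteration does so without any tuning.

**Corollary 2.** *If the particles have diameter at most $\sqrt2\,\sigma$, the iteration*

$$x_{n+1}=x_n-\sigma^2\nabla V(x_n)$$

*converges to the unique minimum from every starting point in their convex hull.*

*Proof.* Take $\sigma=1$. By Lemma 1, the iterates stay in the convex hull. There $0\le f\le2$, so (3) gives $H(u,u)\le1-\operatorname{Var}(u\cdot X)\le1$. Hence $V(x_{n+1})\le V(x_n)-\frac12|\nabla V(x_n)|^2$. Every limit point is therefore critical, and Theorem 1 concludes the proof. □

The reduction step of the block method thus extends to weighted data in any dimension:

- Partition the data into groups of diameter at most $\sqrt2\,\sigma$.
- For the potential of each group, run the iteration from the center of mass.
- Replace the group by the limit point, carrying the total weight.

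In the plane, one may use regular hexagons of area $\frac{3\sqrt3}4\sigma^2\approx1.30\,\sigma^2$ in place of squares of area $\sigma^2$. In dimension $d$, the largest cube that guarantees one minimum has side $\sigma\sqrt{2/d}$. In particular, cubes of side σ lose this guarantee for $d\ge3$.

### 4.5 Perspectives

Two questions remain open. The first is the best value of $M_0$, for which our proof gives no numerical bound. The second concerns non-symmetric convex blocks of diameter at most $2\sigma$ that fit in no ball of radius σ. The remark above excludes a bound common to all of them, but does not decide whether $\mathcal M(K)$ is finite for each one.

## 5. CONCLUSIONS

A block guarantees a single minimum of the quantum potential exactly when its diameter is at most $\sqrt2\,\sigma$, in every dimension and for all positive weights. For data in a closed ball of radius σ, the number of critical points remains bounded by an absolute constant. For centrally symmetric convex bodies in dimension at least two, this second threshold is also exact: once the diameter exceeds $2\sigma$, the block carries datasets with arbitrarily many minima.
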